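\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{Distributed Platoon Control Under Per-Release Differential Privacy: Exact Tracking at Cruise and Limits on Rate and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles in a platoon coordinate through messages that an eavesdropper can read. Zhang, Li and Lin showed that randomized rounding makes each release of the vehicle states $(0,\delta)$-differentially private, with a mean-square tracking error bounded by a multiple of $\delta^{-2}$. This paper treats the same platoon with sampled communication and requires each release to be $(\epsilon,\delta)$-differentially private given all earlier ones. When the head vehicle cruises at constant speed, a finite-alphabet quantizer with memory drives the error to zero exponentially. This holds for every $(\epsilon,\delta)\neq(0,0)$ and every topology in which the head reaches all followers. For $\epsilon\le4$, the infimum over all schemes of the mean-square decay factor per release is exactly $(1-\delta)/\cosh^2(\epsilon/4)$. For larger $\epsilon$ this value remains a lower bound. When the head accelerates arbitrarily within a known bound, a second quantizer sends two symbols per release. It attains the least worst-case time-averaged squared position error of every follower up to an absolute constant, provided that an explicit response time is at least one time unit. For $\epsilon=0$ this error grows like $\delta^{-4/3}$ as $\delta\to0$. The guarantee for the head is per release, since hiding its speed over the whole horizon is incompatible with bounded error.
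\end{abstract}

\section{Introduction}
Vehicle-to-vehicle communication allows a group of automated vehicles to travel as a platoon, with a common speed and prescribed gaps. The standard model combines third-order longitudinal dynamics, a communication graph and a distributed linear controller, and its stability is well understood~\cite{zheng}. The messages that make this coordination possible also describe the motion of the vehicles to anyone who listens. Differential privacy~\cite{dwork} limits such disclosure by randomizing the messages, and the randomness then enters the control loop.

One way to randomize is to add noise. Nozari \emph{et al.}~\cite{nozari} studied the resulting loss of accuracy in average consensus. Zong \emph{et al.}~\cite{zong} obtained private consensus of linear agents with decaying Laplace noise, and Ma \emph{et al.}~\cite{ma} used channel noise to protect formation offsets. Another way is to randomize the quantizer~\cite{wangbasar}. Liu \emph{et al.}~\cite{liu} combined a shrinking quantization step with input noise, so that a controlled plant tracks a public reference exactly while its initial state stays private. Wang \emph{et al.}~\cite{wangke} identified a parameter from private binary data with mean-square error $O(1/k)$ after $k$ samples. In a platoon, the reference is the motion of an uncontrolled head vehicle and is itself private. An error in its estimated speed also produces a position error that grows with time.

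The closest work is that of Zhang, Li and Lin~\cite{zhang}, in which every vehicle rounds its state at random to a grid of step $\Delta$. For a head vehicle at constant speed, their Theorem~3 states that the mean tracking error tends to zero and that the mean-square error is ultimately bounded by a multiple of $\Delta^2$. Their Theorem~4 gives $(0,\zeta/\Delta)$-differential privacy for states at $\ell_1$ distance at most $\zeta<\Delta$. A revised version changes the constant in the error bound and makes explicit that privacy concerns a single release. In both versions, privacy level $\delta$ comes with an error bound of order $\zeta^2/\delta^2$, and no lower bound is given.

This paper asks what the best scheme can do under the same kind of privacy constraint. The main contributions are as follows. First, for a cruising head vehicle we remove the residual error. The mean-square error decays exponentially for every $(\epsilon,\delta)\ne(0,0)$, including pure privacy $\delta=0$, and for all adjacency radii at once (Theorems~\ref{thm:cruise} and~\ref{thm:priv1}). Exponential convergence also holds with the control law and gain of~\cite{zhang} (Corollary~\ref{cor:coupled}). Second, we prove that no scheme has a decay factor per release below
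\begin{equation}\label{eq:rhostar}
\rho_*(\epsilon,\delta)=\frac{1-\delta}{\cosh^2(\epsilon/4)}
\end{equation}
(Theorem~\ref{thm:lower1}). Our quantizer approaches this value for $\epsilon\le4$, a range that contains the case $\epsilon=0$ of~\cite{zhang}. For $\epsilon>4$ our bounds do not match. Finally, we allow the head any acceleration bounded by a known $\bar a$. For a follower $\ell_i$ hops from the head and sampling period $h$, the optimal worst-case time-averaged squared position error has order $\bar a^2(T+\ell_ih)^4$, where $T$ is given by~\eqref{eq:n} (Theorems~\ref{thm:man}--\ref{thm:lower2}). The lower bound here assumes $T\ge1$.

The proofs build on several known ideas. Our elementary messages are randomized response~\cite{warner}, its one-hot form~\cite{rappor}, the unbiased binary mechanism of~\cite{duchi}, and the rounding of~\cite{zhang}. Followers track an estimate of the head, as in distributed observers~\cite{su}. Exponentially accurate search from noisy answers goes back to Burnashev and Zigangirov~\cite{bz}. We also use backtracking on a tree~\cite{feige}, confirmation phases~\cite{yi}, and a reserved signal that retracts earlier decisions~\cite{kud}. For a fixed channel, Merhav~\cite{merhav} bounded estimation exponents through Gallager's function. Sahai~\cite{sahai} attained a related bound with feedback on erasure channels and on channels of positive zero-error capacity. A nontrivial purely private channel is of neither kind, and here the channel is also chosen adaptively. Our rate bound uses the argument of Ar{\i}kan's guessing inequality~\cite{arikan}. The main additional steps are an overlap inequality for all $(\epsilon,\delta)$-private channels (Lemma~\ref{lem:overlap}) and a search that corrects its mistakes with an arbitrarily small loss of exponent (Lemmas~\ref{lem:visit} and~\ref{lem:est}).

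Section~\ref{sec:model} states the problem. Sections~\ref{sec:search} and~\ref{sec:diff} treat the cruising and the maneuvering head vehicle. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $1_N$ is the all-ones vector, and $\otimes$ is the Kronecker product. We write $\sat(s)=\max\{-1,\min\{1,s\}\}$. The symbol $\E[X;\mathcal A]$ is the expectation of $X$ times the indicator of $\mathcal A$. The letter $C$ denotes constants that do not depend on time and may change from line to line.

\section{Modeling and Problem Description}\label{sec:model}

\subsection{Communication Topology}
The head vehicle has index $0$ and the followers have indices $1,\dots,N$. We set $m_{ij}=1$ if follower $i$ hears follower $j$, and $s_i=1$ if it hears the head. These numbers are zero otherwise. Let $L$ be the Laplacian of $[m_{ij}]$ and let $S=\mathrm{diag}(s_1,\dots,s_N)$. We assume only that a directed path leads from the head to each follower $i$. The length of a shortest such path is $\ell_i\le N$.

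\subsection{Vehicle Longitudinal Dynamics}
After the feedback linearization used in~\cite{zhang}, the state $x_i=[p_i,v_i,a_i]^\top$ of position, velocity and acceleration obeys
\begin{equation}\label{eq:dyn}
\dot x_i=Ax_i+Bu_i,\qquad
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix},
\end{equation}
where $\tau>0$. The head is not controlled. It \emph{cruises} if
\[
x_0(t)=\Gamma(t)\theta:=[\theta_1+t\theta_2,\ \theta_2,\ 0]^\top
\]
for some $\theta\in\R^2$ unknown to the followers. With $d_i=[id_r,0,0]^\top$ for a desired gap $d_r$, the tracking errors are $\varepsilon_i=x_i+d_i-x_0$, and $\varepsilon$ stacks them. At cruise, $\dot\varepsilon_i=A\varepsilon_i+Bu_i$.

\subsection{Problem Formulation}
Communication takes place at the instants $kh$, $k=0,1,\dots$. A \emph{scheme} specifies messages and inputs as follows.
\begin{itemize}
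\item At time $kh$, each vehicle sends a message with values in a standard Borel space. The message is drawn with fresh independent randomness. Its law depends on the vehicle's own state history and on the messages it sent or received at earlier instants.
\item The input $u_i(t)$ is a function of the state history of vehicle $i$ and of the messages it has sent or received up to time $t$, such that~\eqref{eq:dyn} has a unique solution.
\end{itemize}
As in~\cite{zhang}, vehicles learn about each other only through messages. The collection $Y_k$ of all messages sent at time $kh$ is the $k$th \emph{release}. The eavesdropper knows the scheme and reads every release. For fixed initial states of the followers, their trajectories are functions of the releases. Let $\chi$ stack $x_0,\dots,x_N$.

\begin{definition}[$\zeta$-Adjacency]
Two histories $\chi,\chi'$ on $[0,kh]$ are $\zeta$-adjacent if $\|\chi(t)-\chi'(t)\|_1\le\zeta$ for all $t\in[0,kh]$.
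\end{definition}

\begin{definition}[Per-Release Differential Privacy]\label{def:dp}
A scheme is $(\epsilon,\delta)$-private with radius $\zeta$ if
\begin{equation}\label{eq:dp}
\Prb(Y_k\in\mathcal S\mid\chi,Y_0,\dots,Y_{k-1})\le e^\epsilon\,\Prb(Y_k\in\mathcal S\mid\chi',Y_0,\dots,Y_{k-1})+\delta
\end{equation}
for all $k$, all measurable $\mathcal S$, all $\zeta$-adjacent $\chi,\chi'$, and all values of the earlier releases.
\end{definition}

For a memoryless quantizer this is the notion of~\cite[Theorem~4]{zhang}. Conditioning on earlier releases prevents a scheme from using them as a secret key. Throughout, $\epsilon\ge0$, $0\le\delta<1$, $(\epsilon,\delta)\neq(0,0)$ and $\zeta>0$.

\begin{remark}\label{rem:horizon}
Privacy loss accumulates over releases, and for the head this is unavoidable. Take two cruising motions with the same starting point and speeds that differ by $\zeta$. If the laws of the entire sequence $(Y_k)$ were $(\epsilon,\delta)$-indistinguishable, they would share mass at least $e^{-\epsilon}(1-\delta)$. The two head positions differ by $\zeta t$. One of the two mean-square position errors of a given follower would therefore be at least $e^{-\epsilon}(1-\delta)\zeta^2t^2/4$.
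\end{remark}

\section{Search Quantization}\label{sec:search}
In this section the head cruises. We construct a quantizer that searches for $\theta$, prove convergence and privacy, and then bound the rate of every scheme.

\subsection{Search Quantizer for Platoon Control}
For $\mu>0$ and $s\in\{-1,1\}$, let $\mathcal R_\mu(s)$ be a random sign $b$ with law $e^{\mu sb}/(2\cosh\mu)$. Then
\begin{equation}\label{eq:mgf}
\E[e^{-\mu' sb}]=\cosh(\mu-\mu')/\cosh\mu,\qquad \mu'\in\R.
\end{equation}
Fix $\eta\in(0,1]$ and put $\beta=\cosh^2\eta$ and $\psi=\cosh(\eta/2)/\cosh\eta$. For $0<y\le1$ and $X=\cosh y$ we have $1<X<1.6$, so $\cosh^3y-\cosh2y=(X-1)(X^2-X-1)<0$. The choices $y=\eta$ and $y=\eta/2$ give
\begin{equation}\label{eq:slack}
\beta\cosh\eta/\cosh2\eta<1,\qquad \beta\psi^3<1.
\end{equation}

The quantizer is a program that emits random signs in \emph{rounds}. Its control flow depends only on the emitted signs, so every receiver can follow it. Its parameters are integers $J,r\ge0$ and $z\ge1$, a positive even integer $m$, and a perfect square $M$.

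A \emph{node} consists of a region $\Omega\subseteq\R^2$, a frame $F\supseteq\Omega$, and $M$ integer scores. It is \emph{valid} if $\theta\in\Omega$. List the half-open unit lattice squares along a spiral from the origin as $U_1,U_2,\dots$. The $j$th \emph{outer} node has $\Omega=F=\bigcup_{l\ge j}U_l$ and zero scores. All other nodes are \emph{inner}. The frame of an inner node is a half-open square, divided into equal half-open squares $F_1,\dots,F_M$. The \emph{index} of $\theta$ is $0$ at an invalid node and $1$ at a valid outer node. At a valid inner node it is the $l$ with $\theta\in F_l$. Two operations are available at a node.
\begin{itemize}
\item A \emph{search round} emits independent signs $b_0,\dots,b_M$. Here $b_l=\mathcal R_\eta(1)$ if $l$ is the index of $\theta$, and $b_l=\mathcal R_\eta(-1)$ otherwise.
\item $\mathrm{Test}(g,g')$, for integers $g\ge0$ and $g'\ge1$, emits one sign per round. The sign is $\mathcal R_{2\eta}(1)$ at a valid node and $\mathcal R_{2\eta}(-1)$ otherwise. The test \emph{passes} when the sum of its signs reaches $g$ (at once if $g=0$), and \emph{fails} if the sum first reaches $-g'$.
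\end{itemize}
A \emph{visit} to a node is the following recursive procedure.
\begin{enumerate}
\item For $j=1,\dots,J$, perform stage $j$. Run $m$ search rounds and let $Z$ be the sum of their signs $b_0$. Run $\mathrm{Test}(\max\{0,Z/2+r\},\,z+jr)$, and return if it fails.
\item Form two children. For the $j$th outer node, they are the inner node with $\Omega=F=U_j$ and zero scores, and the next outer node. For an inner node, add to each score $l$ the signs $b_l$ from step~1, and let $l^*$ be the first index of a largest score. One child has region $\Omega\cap F_{l^*}$, frame $F_{l^*}$ and zero scores. The other has region $\Omega\setminus F_{l^*}$, frame $F$ and the updated scores.
\item Repeat the following cycle. Run $\mathrm{Test}(z,z+Jr)$ and return if it fails. Otherwise visit the first child and then the second.
\end{enumerate}
The program visits the first outer node, and does so again whenever that visit returns. The regions of the children partition that of their parent. Thus a valid node has exactly one valid child, and an invalid node has none. The purpose of $b_0$ is to keep the tests of step~1 short while the search is on track.

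After $k$ rounds, and the calls and returns they trigger, consider the innermost open visit. The estimate $\hat\theta_k$ is the center of its frame if its node is inner, and the center of $U_j$ if its node is the $j$th outer one.

We also use a \emph{one-bit variant} with $J=0$. Its inner nodes are rectangles $\Omega=F$, whose children are the two halves obtained by bisecting a longest side.

Fix $\gamma\in(1,\beta]$. If an operation takes $X$ rounds, the \emph{weight} of an outcome $\mathcal A$ is $\E[\gamma^X;\mathcal A]$. The bounds below hold conditionally on the past, so the bounds for successive operations multiply.

\begin{lemma}\label{lem:test}
At a valid node, $\mathrm{Test}(g,g')$ passes with weight at most $e^{\eta g}$ and fails with weight at most $e^{-3\eta g'}$. At an invalid node, the corresponding bounds are $e^{-3\eta g}$ and $e^{\eta g'}$.
\end{lemma}
\begin{IEEEproof}
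Let $X_k$ be the sum of the first $k$ signs at a valid node, and its negative at an invalid one. By~\eqref{eq:mgf} and~\eqref{eq:slack}, both $\gamma^ke^{-\eta X_k}$ and $\gamma^ke^{-3\eta X_k}$ are nonnegative supermartingales. The test ends almost surely. Apply optional stopping to the first process for an exit at the upper boundary, and to the second for an exit at the lower one.
\end{IEEEproof}

Put $w=e^{\eta z}$ and $R=e^{\eta r}$. If $J\ge1$, we require
\begin{equation}\label{eq:par}
r=\lfloor m\ln(1/\psi)/\eta\rfloor,\qquad \gamma^m\le R^3/4,\qquad w\ge2c^2,\quad\text{where } c=2+2\gamma^mR.
\end{equation}
Then $\psi^{-m}/e\le R\le\psi^{-m}$, so by~\eqref{eq:slack} the second condition holds for all large $m$. If $J=0$, we put $c=2$ and require only $w\ge2c^2=8$.

\begin{lemma}\label{lem:visit}
Under these conditions, the following statements hold.

1) A visit to an invalid node returns almost surely, with weight at most $cw$.

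2) The outcome that a visit to a valid node returns has weight at most $2w^{-3}$.

3) Let a visit to a valid node start at round $0$ and call its valid child at rounds $k_1<k_2<\cdots$. Then
\[
\E\Big[\sum_l\gamma^{k_l}\Big]\le Q:=2cw^2(2\gamma^m)^J .
\]
This bound also holds conditionally on the signs $b_1,\dots,b_M$ of the $mJ$ search rounds of step~1, drawn in advance.
\end{lemma}
\begin{IEEEproof}
We first prove 1) and 2) for a node whose children satisfy them.

Let the node be invalid. By~\eqref{eq:mgf}, $\E[e^{-3\eta Z/2}]=\psi^m$. By Lemma~\ref{lem:test}, stage $j$ is passed with weight at most $\gamma^mR^{-3}\psi^m\le1/(4R)$, and failed with weight at most $\gamma^mwR^j$. A complete cycle of step~3 has weight at most $w^{-3}(cw)^2\le1/2$, so the visit returns almost surely. Its weight is at most
\[
\sum_{j=1}^J(4R)^{1-j}\gamma^mwR^j+(4R)^{-J}\cdot2wR^J\le cw .
\]

Let the node be valid. Now $\E[e^{\eta Z/2}]=\psi^m$. Stage $j$ is passed with weight at most $\gamma^m(1+R\psi^m)\le2\gamma^m\le R^3/2$, and failed with weight at most $\gamma^mw^{-3}R^{-3j}$. A complete cycle has weight at most $w\cdot cw\cdot2w^{-3}\le1/2$. The weight of returning is thus at most
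\[
\sum_{j=1}^J(R^3/2)^{j-1}\gamma^mw^{-3}R^{-3j}+(R^3/2)^J\cdot2w^{-3}R^{-3J}.
\]
This equals $2w^{-3}$ if $J=0$, and is at most $w^{-3}/2+w^{-3}$ otherwise.

To remove the assumption on the children, truncate the recursion $d$ levels below the given visit. At that level, let invalid visits return at once and let valid visits never return. These satisfy 1) and 2), so by induction the truncated visit does too. Every visit uses at least one round before it calls a child. The truncated and the true procedures therefore agree during the first $d-1$ rounds. For the true duration $X$ we obtain $\E[\gamma^{\min\{X,d-1\}}]\le cw$ in the invalid case and $\E[\gamma^X;X<d]\le2w^{-3}$ in the valid case. Letting $d\to\infty$ proves 1) and 2).

A call of the valid child is preceded by $J$ passed stages, some number of complete cycles, one passed test, and at most one visit to the invalid child. These contribute factors at most $(2\gamma^m)^J$, $2$, $w$ and $cw$. The signs $b_1,\dots,b_M$ are independent of the signs $b_0$ and of the tests. They affect only which children are formed, and the bounds 1) and 2) are uniform over nodes. This proves 3).
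\end{IEEEproof}

\begin{lemma}\label{lem:est}
For each $\gamma\in(1,\beta)$, the parameters can be chosen independently of $\theta$ so that
\begin{equation}\label{eq:est}
\E\|\hat\theta_k-\theta\|^2\le C(1+k)^2\gamma^{-k},\qquad k\ge0,
\end{equation}
with $C$ bounded on bounded sets of $\theta$. The one-bit variant with $z=\lceil(\ln8)/\eta\rceil$ satisfies the same bound with $\beta^{1/11}$ in place of $\gamma$.
\end{lemma}
\begin{IEEEproof}
Let $\nu^*_k$ be the node of the innermost open visit that is valid after $k$ rounds. Define a Markov chain $\nu_0,\nu_1,\dots$ on valid nodes. It starts at the first outer node, and $\nu_{j+1}$ is the valid child of $\nu_j$ formed from $mJ$ fresh search rounds. We claim that every function $\Phi\ge0$ on nodes satisfies
\begin{equation}\label{eq:occ}
\sum_{k\ge0}\gamma^k\,\E\Phi(\nu^*_k)\le\frac{2(Q+1)}{\gamma-1}\sum_{j\ge0}Q^j\,\E\Phi(\nu_j).
\end{equation}
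Sum $\gamma^{k_0}\Phi(\nu)$ over all valid visits at recursion depth $j$, where $k_0$ is the starting round and $\nu$ is the node. The expectation of this sum is at most $2Q^j\E\Phi(\nu_j)$. For $j=0$ this follows from Lemma~\ref{lem:visit}.2, because $2w^{-3}\le1/2$. The step from $j$ to $j+1$ is the conditional form of Lemma~\ref{lem:visit}.3.

Next, the rounds at which a given visit is the innermost valid one form intervals $[k',k'')$. Each $k''$ is almost surely finite, and at $k''$ the visit either calls its valid child or returns. The sum of $\gamma^k$ over such an interval is at most $\gamma^{k''}/(\gamma-1)$. By Lemma~\ref{lem:visit}, the conditional expectation of the total is at most $\gamma^{k_0}(Q+1)/(\gamma-1)$. This proves~\eqref{eq:occ}.

Let $\Phi$ be $1$ on outer nodes and the squared diameter of the frame on inner nodes. If $\nu_k^*$ is inner, its frame contains both $\theta$ and $\hat\theta_k$, because frames are nested. In every case $\hat\theta_k\in U_1\cup\dots\cup U_{k+1}$. Hence
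\begin{equation}\label{eq:errphi}
\|\hat\theta_k-\theta\|^2\le C(1+k)^2\Phi(\nu_k^*).
\end{equation}
If $\theta\in U_{j_0}$, the chain reaches the inner node $U_{j_0}$ after exactly $j_0$ steps, and $j_0$ is bounded on bounded sets. It remains to bound the series in~\eqref{eq:occ} for a chain that starts at a unit square.

Choose $\gamma_1\in(\gamma,\beta)$ and $\kappa\in(0,1)$ with $\beta^\kappa>\gamma_1$. Take $m$ so large that $\gamma^m\le R^3/4$ and $4\gamma^m\le\gamma_1^m$. Then take $z$ as in~\eqref{eq:par}, and $J$ with $2^J\ge2cw^2$. Thus $Q\le\gamma_1^{mJ}$. None of these choices involves $M$.

Let $G$ be the number of consecutive nodes of the chain that share a frame. If $G>j\ge1$, then after $jmJ$ search rounds some wrong score is at least the correct one. By~\eqref{eq:mgf}, each round multiplies the expectation of $\exp(\eta(\text{wrong score}-\text{correct score}))$ by $1/\beta$. Markov's inequality and a union bound give
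\[
\Prb(G>j)\le\min\{1,M\beta^{-jmJ}\}\le M^\kappa\beta^{-\kappa jmJ},\qquad j\ge0 .
\]
It follows that $\E\sum_{j<G}Q^j\le C_1M^\kappa$ and $\E Q^G\le QC_1M^\kappa$, where $C_1=(1-Q\beta^{-\kappa mJ})^{-1}$. Take $M$ so large that $QC_1M^\kappa\le M/2$. Successive frames use independent rounds, and the $l$th frame has squared diameter $2M^{-l}$. The series is therefore at most
\[
\sum_{l\ge0}2M^{-l}(M/2)^lC_1M^\kappa<\infty .
\]
Together with~\eqref{eq:occ} and~\eqref{eq:errphi}, this gives~\eqref{eq:est}.

In the one-bit variant, $8\le w<8e$, so $Q=4w^2<2^{11}$. Also $\Phi(\nu_j)\le C2^{-j}$. Applying~\eqref{eq:occ} to $\Phi^{11}$ with $\gamma=\beta$ gives $\E[\Phi(\nu_k^*)^{11}]\le C\beta^{-k}$. Jensen's inequality and~\eqref{eq:errphi} finish the proof.
\end{IEEEproof}

We now group rounds into releases. Set
\[
(\eta,H_0)=\begin{cases}(\epsilon/4,\ 1),&0<\epsilon\le4,\\(1,\ \lfloor\epsilon/4\rfloor),&\text{otherwise},\end{cases}
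\qquad \bar\rho=(1-\delta)\beta^{-H_0}.
\]
Then $\bar\rho<1$, and $\bar\rho=\rho_*(\epsilon,\delta)$ whenever $0\le\epsilon\le4$. Fix an integer $H\ge\max\{1,H_0\}$. At each instant the head tosses an independent coin. It sends the next $H$ rounds with probability $\delta$, and the next $H_0$ rounds otherwise. The message alphabet is thus fixed and finite.

Each follower repeats, one instant later, the message of its parent in a shortest-path tree rooted at the head. All followers can then compute the estimate $\hat\theta(t)$ given by the head's messages up to time $t-Nh$. If there are none, $\hat\theta(t)=\hat\theta_0$. The controller is
\begin{equation}\label{eq:ctrl1}
u_i=K\big(\Gamma(t)\hat\theta(t)-x_i-d_i\big).
\end{equation}

\begin{theorem}\label{thm:cruise}
Let the head cruise. For every $\rho\in(\bar\rho,1)$ there are quantizer parameters and a gain $K$ such that the controller~\eqref{eq:ctrl1} gives $\varepsilon(t)\to0$ almost surely and
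\begin{equation}\label{eq:rate}
\E\|\varepsilon(t)\|^2\le C\rho^{t/h},\qquad t\ge0,
\end{equation}
with $C$ bounded on bounded sets of initial states. The one-bit variant with $H=1$ attains every $\rho\in(\rho_*^{1/11},1)$ when $\delta=0$ and $\epsilon\le4$. It attains $\rho=1-\delta/14$ when $\epsilon=0$.
\end{theorem}
\begin{IEEEproof}
The number of rounds in $k$ releases is at most $Hk$ and is independent of the emitted signs. Averaging~\eqref{eq:est} over the coins gives
\begin{equation}\label{eq:est2}
\E\|\hat\theta(t)-\theta\|^2\le C(1+t)^2\rho_1^{t/h},\qquad \rho_1=(1-\delta)\gamma^{-H_0}+\delta\gamma^{-H}.
\end{equation}
We have $\rho_1<\rho$ when $\gamma$ is close to $\beta$ and $H$ is large. For the one-bit variant, $\rho_1=\rho_*^{1/11}$ in the first case. In the second, $\rho_1=1-\delta(1-(\cosh1)^{-2/11})<1-\delta/14$.

Since $(A,B)$ is controllable, we can choose $K$ with $\|e^{(A-BK)t}\|\le C\rho_1^{t/(2h)}$. The errors obey
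\[
\dot\varepsilon_i=(A-BK)\varepsilon_i+BK\,\Gamma(t)(\hat\theta(t)-\theta),
\]
and $\|\Gamma(t)\|\le1+t$. Variation of constants and Minkowski's inequality yield $(\E\|\varepsilon_i(t)\|^2)^{1/2}\le C(1+t)^3\rho_1^{t/(2h)}$, which implies~\eqref{eq:rate}. The same bounds give $\E\int_0^\infty(\|\varepsilon\|+\|\dot\varepsilon\|)\,dt<\infty$, so $\varepsilon(t)\to0$ almost surely.
\end{IEEEproof}

The controller~\eqref{eq:ctrl1} does not use the states of neighboring followers. The coupled law of~\cite{zhang},
\begin{equation}\label{eq:coupled}
u_i=K\Big(\sum_{j=1}^Nm_{ij}(\hat x_j+d_j-\hat x_i-d_i)+s_i(\hat x_0-\hat x_i-d_i)\Big),
\end{equation}
can also be kept, with decoded states $\hat x_j$ in place of rounded ones. Let the $N+1$ vehicles take turns, one per instant. On its turn, vehicle $j$ makes a release as above from its own search quantizer for
\[
\theta^{(j)}=[p_j(0)-\tau^2a_j(0),\ v_j(0)+\tau a_j(0)]^\top .
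\]
Every vehicle forwards each new message once. Put $\hat x_j=\xi_j+\Gamma(t)\hat\theta^{(j)}(t)$, again with delay $Nh$. Here $\xi_0=0$, and for followers $\dot\xi_j=A\xi_j+Bu_j$ with $\xi_j(0)=0$.

\begin{corollary}\label{cor:coupled}
Let the head cruise, and let $A_\varepsilon=I_N\otimes A-(L+S)\otimes BK$ be Hurwitz, as it is for the topologies and gain of~\cite{zhang}. Then~\eqref{eq:coupled} satisfies~\eqref{eq:rate} for some $\rho<1$.
\end{corollary}
\begin{IEEEproof}
Consider vehicle $i$ and all vehicles with a path to $i$. Their variables $\xi_j$ solve a closed linear system driven by their estimates $\hat\theta^{(j)}(t)$, which vehicle $i$ knows. Hence~\eqref{eq:coupled} can be implemented. The vector $[\tau^2,-\tau,1]^\top$ is an eigenvector of $A$ for $-1/\tau$, so
\[
\tilde x_j:=\hat x_j-x_j=\Gamma(t)(\hat\theta^{(j)}(t)-\theta^{(j)})-a_j(0)e^{-t/\tau}[\tau^2,-\tau,1]^\top .
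\]
By~\eqref{eq:est2} with period $(N+1)h$, each $\tilde x_j$ decays exponentially in mean square. Let $\tilde x$ stack $\tilde x_1,\dots,\tilde x_N$. Then $\dot\varepsilon=A_\varepsilon\varepsilon-((L+S)\otimes BK)(\tilde x-1_N\otimes\tilde x_0)$, and Minkowski's inequality applies as before.
\end{IEEEproof}

\subsection{Privacy Analysis}
\begin{theorem}\label{thm:priv1}
The schemes of Theorem~\ref{thm:cruise} and Corollary~\ref{cor:coupled} are $(\epsilon,\delta)$-private with every radius $\zeta$. In the scheme of Theorem~\ref{thm:cruise}, the law of the entire sequence of releases does not depend on the initial states of the followers.
\end{theorem}
\begin{IEEEproof}
The earlier releases determine the state of each program and all forwarded messages. Only one vehicle emits new signs. Reversing the argument of $\mathcal R_\mu$ changes each output probability by a factor at most $e^{2\mu}$. A change of $\theta$ reverses at most two arguments in a search round, where $\mu=\eta$. It reverses at most one in a test round, where $\mu=2\eta$. So each round has likelihood ratio at most $e^{4\eta}$, and $H_0$ rounds have ratio at most $e^{4\eta H_0}\le e^\epsilon$. The other outcome of the coin has probability $\delta$, which gives~\eqref{eq:dp}. In Theorem~\ref{thm:cruise}, no message is computed from a follower's state.
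\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:cruise} extends to a head that maneuvers until an unknown time $t_1$ and then cruises, as in the simulations of~\cite{zhang}. At time $kh$, feed the quantizer $[p_0(kh)-kh\,v_0(kh),\,v_0(kh)]^\top$. By the preceding proof, the law of the releases is at most $e^{4\eta H(1+t_1/h)}$ times their law for a head that has always followed the final motion. Hence~\eqref{eq:rate} holds for $t\ge t_1$ with a larger $C$.
\end{remark}

\subsection{Trade-off Between Convergence Rate and Privacy}
The next lemma limits how well one private release can separate many inputs at once. For $\delta=0$ it follows from Kantorovich's inequality. For $\delta>0$ likelihood ratios can be unbounded, and a different argument is needed.

\begin{lemma}\label{lem:overlap}
Let finitely many probability measures $P_a$ have densities $\pi_a$ with respect to a common measure. Suppose that $P_a(\mathcal S)\le e^\epsilon P_b(\mathcal S)+\delta$ for all $a,b$ and $\mathcal S$. Then, for all $c_a\ge0$,
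\[
\int\Big(\sum_ac_a\sqrt{\pi_a}\Big)^2\ge\rho_*(\epsilon,\delta)\Big(\sum_ac_a\Big)^2 .
\]
\end{lemma}
\begin{IEEEproof}
The choice $\mathcal S=\{\pi_a>e^\epsilon\pi_b\}$ shows that $\int\min\{\pi_a,e^\epsilon\pi_b\}\ge1-\delta$. It therefore suffices to prove the pointwise inequality
\begin{equation}\label{eq:point}
\sum_{a,b}c_ac_b\min\{\pi_a,e^\epsilon\pi_b\}\le\cosh^2(\epsilon/4)\Big(\sum_ac_a\sqrt{\pi_a}\Big)^2 .
\end{equation}
Indices with $\pi_a=0$ can be dropped. Put $\sigma=\epsilon/2$, $y_a=\frac12\ln\pi_a$ and $\mu_a=c_a\sqrt{\pi_a}$. After symmetrizing in $a$ and $b$, the left side becomes $\sum_{a,b}\mu_a\mu_b\,\mathcal K(|y_a-y_b|)$, where
\[
\mathcal K(u)=\begin{cases}\cosh u,&0\le u\le\sigma,\\ e^{\sigma-u}\cosh\sigma,&u\ge\sigma.\end{cases}
\]
If $\sigma=0$, then $\mathcal K\le1$ and we are done. Otherwise let $\mathcal T(u)=\mathrm{dist}(u,2\sigma\mathbb Z)/\sigma$. We have
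\[
\mathcal K(u)\le1+(\cosh\sigma-1)\mathcal T(u),\qquad u\ge0 .
\]
Indeed, this holds at $0$, $\sigma$ and $2\sigma$. On each of the two intervals between these points, $\mathcal K$ is convex and $\mathcal T$ is affine. Beyond $2\sigma$ we have $\mathcal K\le1$.

Let $V$ be uniform on $[0,2\sigma)$, and color $a$ by the parity of $\lfloor(y_a+V)/\sigma\rfloor$. Then $a$ and $b$ get different colors with probability $\mathcal T(|y_a-y_b|)$. In any two-coloring, the ordered pairs of different colors have total mass at most $\frac12(\sum_a\mu_a)^2$. Since $1+\frac12(\cosh\sigma-1)=\cosh^2(\epsilon/4)$, inequality~\eqref{eq:point} follows.
\end{IEEEproof}

\begin{theorem}\label{thm:lower1}
Let a scheme be $(\epsilon,\delta)$-private with radius $\zeta$. Fix the initial states of the followers, a follower $i$, a point $\theta^\circ\in\R^2$ and a time $t\ge0$. Put $\Lambda=\rho_*^{\lfloor t/h\rfloor+1}$. Then some cruising motion with $\|\theta-\theta^\circ\|_1\le\zeta$ has
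\begin{equation}\label{eq:lower1}
\E\|\varepsilon_i(t)\|^2\ge\frac{\zeta^2\Lambda}{16(2+t)^2\,(1+2\ln(9/\Lambda))}.
\end{equation}
Consequently, if~\eqref{eq:rate} holds with $C$ bounded on bounded sets, then $\rho\ge\rho_*$. For $\epsilon\le4$, the infimum of such $\rho$ over all private schemes equals $\rho_*(\epsilon,\delta)$.
\end{theorem}
\begin{IEEEproof}
Let $q=\lceil8/\Lambda\rceil$ and $d=\zeta/(q(2+t))$. Choose $q^2$ parameters $\theta$, including $\theta^\circ$, whose images $g_\theta=[\theta_1+t\theta_2,\theta_2]^\top$ form a $q\times q$ square grid of spacing $d$. Any two of them satisfy $\|\Gamma(s)(\theta-\theta')\|_1\le qd(2+t)=\zeta$ for $0\le s\le t$.

Given the earlier releases, the histories of the followers do not depend on $\theta$. So the conditional laws of each release up to time $t$ satisfy the hypothesis of Lemma~\ref{lem:overlap}. Take their average as the reference kernel, and let $\pi_\theta$ be the resulting density of all releases up to time $t$. Integrate out these releases from last to first. At each step apply Lemma~\ref{lem:overlap}, with $c_\theta$ equal to the square root of the density of the earlier releases. This gives
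\begin{equation}\label{eq:chain}
\int\Big(\sum_\theta\sqrt{\pi_\theta}\Big)^2\ge q^4\Lambda .
\end{equation}

The point $\hat g=[p_i(t)+id_r,\,v_i(t)]^\top$ is a function of these releases, and $\|\varepsilon_i(t)\|\ge\|\hat g-g_\theta\|$. Rank the grid points by their distance from $\hat g$, breaking ties in a fixed order. The rank $j_\theta$ of $g_\theta$ satisfies
\[
j_\theta\le(1+2\|\hat g-g_\theta\|/d)^2\le2+8\|\hat g-g_\theta\|^2/d^2 .
\]
Put $h_q=1+2\ln q$, so that $\sum_\theta1/j_\theta\le h_q$. By Cauchy--Schwarz, $(\sum_\theta\sqrt{\pi_\theta})^2\le h_q\sum_\theta j_\theta\pi_\theta$. Let $\mathcal E$ be the average of $\E\|\varepsilon_i(t)\|^2$ over the grid. Integrating and using~\eqref{eq:chain} gives $q^4\Lambda\le h_qq^2(2+8\mathcal E/d^2)$, that is,
\[
\mathcal E\ge\frac{\zeta^2}{8(2+t)^2}\Big(\frac{\Lambda}{h_q}-\frac2{q^2}\Big).
\]
Since $h_q\le2q$, we have $2/q^2\le\Lambda/(4q)\le\Lambda/(2h_q)$. Also $q\le9/\Lambda$, which proves~\eqref{eq:lower1}. Its right side is at least $\rho_*^{t/h}$ divided by a polynomial in $t$, so $\rho\ge\rho_*$. Theorems~\ref{thm:cruise} and~\ref{thm:priv1} give the last statement.
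\end{IEEEproof}

\section{Differential Quantization}\label{sec:diff}
We now allow the head any motion with $|a_0(t)|\le\bar a$, where $\bar a>0$ is known. A residual error is then unavoidable. We measure it by
\[
\mathcal J_i=\limsup_{t\to\infty}\frac1t\int_0^t\E\big[(p_i(s)+id_r-p_0(s))^2\big]\,ds .
\]
In this section, all constants $C$ are absolute.

\subsection{Differential Quantizer for Platoon Control}
Put $\alpha=\zeta/(\bar ah^2)$ and define
\begin{equation}\label{eq:n}
n=\Big\lceil\min\big\{\epsilon^{-2},\ (\alpha/\epsilon)^{2/5},\ \delta^{-1},\ (\alpha/\delta)^{1/3}\big\}\Big\rceil,\qquad T=nh,\qquad T_i=T+\ell_ih,
\end{equation}
where $1/0=\infty$. We call $T$ the response time. For $s\in[-1,1]$, define a random variable $\mathcal Q(s)$ as follows.
\begin{itemize}
\item If one of the first two terms attains the minimum, $\mathcal Q(s)=\pm8\sqrt n$ with probabilities $\frac12(1\pm s/(8\sqrt n))$.
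\item Otherwise, $\mathcal Q(s)=4n\,\mathrm{sign}(s)$ with probability $|s|/(4n)$, and $\mathcal Q(s)=0$ with the remaining probability.
\end{itemize}
In both cases,
\begin{equation}\label{eq:mom}
\E\mathcal Q(s)=s,\qquad\E[\mathcal Q(s)^2]\le64n,\qquad|\mathcal Q(s)|\le8n .
\end{equation}

As in delta modulation, the head quantizes the errors of public estimates $\hat p_k,\hat v_k$. These estimates are zero for $k\le n$, and nothing is sent before instant $n$. For $k\ge n$, the head computes
\[
\bar v_k=\frac{p_0(kh)-p_0(kh-T)}{T},\qquad e_k=\frac{p_0(kh)-\hat p_k}{\bar aT^2},\qquad f_k=\frac{\bar v_k-\hat v_k}{\bar aT}.
\]
It sends the independently drawn symbols $y_k=\mathcal Q(\sat e_k)$ and $y_k'=\mathcal Q(\sat f_k)$, which are relayed along the tree of Section~\ref{sec:search}. The estimates are updated by
\[
\hat p_{k+1}=\hat p_k+h\hat v_k+270\,\bar ahT\,y_k,\qquad \hat v_{k+1}=\hat v_k+2\bar ah\,y_k' .
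\]
At time $t$, follower $i$ knows the estimates with index $j=\lfloor t/h\rfloor-\ell_i$. It applies
\begin{equation}\label{eq:ctrl2}
u_i=a_i+\frac{\tau}{T_i^3}\Big(\hat p_j+(t-jh)\hat v_j-p_i-id_r+3T_i(\hat v_j-v_i)-3T_i^2a_i\Big).
\end{equation}

\begin{lemma}\label{lem:drift}
Let $W_k=\sqrt{1+e_k^2}+f_k^2$. Then $\limsup_{k\to\infty}\frac1k\sum_{l=n}^{k}\E[W_l^2]\le C$.
\end{lemma}
\begin{IEEEproof}
The acceleration bound gives $|\bar v_{k+1}-\bar v_k|\le\bar ah$ and $|p_0(kh+h)-p_0(kh)-h\bar v_k|\le\bar ahT$. Drop the index $k$, write $\nabla$ for the forward increment, and let $\E_k$ be the conditional expectation given the past. Then
\begin{equation}\label{eq:inc}
\nabla e=(f+\omega-270y)/n,\qquad\nabla f=(\omega'-2y')/n
\end{equation}
for deterministic $\omega,\omega'\in[-1,1]$. From~\eqref{eq:mom} and $f\sat f\ge|f|-1$,
\[
n\E_k\nabla(f^2)\le2|f|-4(|f|-1)+(5+256n)/n\le-2|f|+265 .
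\]
The function $\phi(e)=\sqrt{1+e^2}$ is $1$-Lipschitz, so $\phi(e+\nabla e)\le\phi(e-270y/n)+(|f|+1)/n$. Taylor's formula and~\eqref{eq:mom} now give
\[
n\E_k\nabla W\le-|f|+266+\Psi(e),\qquad
\Psi(e)=-270\,\phi'(e)\sat e+32\cdot270^2\max_{|s-e|\le2160}\phi''(s).
\]
The function $\Psi$ is bounded and tends to $-270$ as $|e|\to\infty$. If $W$ is large, then $|e|$ or $|f|$ is large. Hence $n\E_k\nabla W\le-(1+|f|)/2$ whenever $W$ exceeds an absolute constant, and $n\E_k\nabla W\le C$ always.

By~\eqref{eq:mom}, both symbols satisfy $\E_k|y/n|^q\le8^q/n$ for $q\ge2$. Since $|\nabla W|\le|\nabla e|+2|f||\nabla f|+|\nabla f|^2$, it follows from~\eqref{eq:inc} that $n\E_k|\nabla W|^q\le C(1+|f|)^q$ for $q=2,3$. Expand $(W+\nabla W)^3$ and use $1+|f|\le2\sqrt W$. For large $W$ this gives
\[
n\E_k\nabla(W^3)\le(1+|f|)\big(-\tfrac32W^2+CW^{3/2}\big)\le-W^2 .
\]
Thus $n\E_k\nabla(W^3)\le-W^2+C$ for all values of $W$. Each $W_k$ takes finitely many values. Taking expectations and summing over $k$ proves the lemma.
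\end{IEEEproof}

\begin{theorem}\label{thm:man}
For all initial states and every head motion with $|a_0|\le\bar a$, the controller~\eqref{eq:ctrl2} gives
\[
\mathcal J_i\le C\,\bar a^2(T+\ell_ih)^4,\qquad i=1,\dots,N .
\]
The corresponding time averages of $\E(v_i-v_0)^2$ and $\E(a_i-a_0)^2$ are at most $C\bar a^2T_i^2$ and $C\bar a^2$.
\end{theorem}
\begin{IEEEproof}
Let $X=[p_i+id_r-p_0,\ T_i(v_i-v_0),\ T_i^2a_i]^\top$. By~\eqref{eq:dyn} and~\eqref{eq:ctrl2},
\[
T_i\dot X=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix}X
+\begin{bmatrix}0\\-T_i^2a_0\\ \hat p_j+(t-jh)\hat v_j-p_0+3T_i(\hat v_j-v_0)\end{bmatrix}.
\]
We have $0\le t-jh\le T_i$. Once $j\ge n$, every $s\in[jh,t]$ satisfies $|\hat v_j-v_0(s)|\le\bar aT_i(2+|f_j|)$. Hence
\[
|\hat p_j+(t-jh)\hat v_j-p_0(t)|\le\bar aT_i^2(2+|e_j|+|f_j|),
\]
and the forcing term has norm at most $C\bar aT_i^2W_j$. The system matrix $A_*$ has characteristic polynomial $(s+1)^3$. So the kernel $T_i^{-1}e^{A_*t/T_i}$ has a finite $L^1$ norm that does not depend on $T_i$. Young's convolution inequality and Lemma~\ref{lem:drift} bound the time average of $\E\|X\|^2$ by $C\bar a^2T_i^4$. Since $|a_0|\le\bar a$, all three claims follow.
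\end{IEEEproof}

\subsection{Differential Privacy}
\begin{theorem}\label{thm:priv2}
The scheme of Theorem~\ref{thm:man} is $(\epsilon,\delta)$-private with radius $\zeta$.
\end{theorem}
\begin{IEEEproof}
The earlier releases determine $\hat p_k$, $\hat v_k$ and all relayed messages. Passing to an adjacent history changes $e_k$ by at most $\alpha/n^2$ and $f_k$ by at most $2\alpha/n^2$. The two inputs of $\mathcal Q$ therefore change by at most $4\vartheta$ in total, where $\vartheta=\min\{1,\alpha/n^2\}$.

For the binary rule, the logarithm of each output probability is Lipschitz in $s$ with constant $1/(4\sqrt n)$. The log-likelihood ratio is thus at most $\vartheta/\sqrt n=\min\{n^{-1/2},\alpha n^{-5/2}\}\le\epsilon$. For the ternary rule, the laws of $\mathcal Q(s)$ and $\mathcal Q(s')$ are within $|s-s'|/(4n)$ in total variation. The two laws of the release are thus within $\vartheta/n=\min\{n^{-1},\alpha n^{-3}\}\le\delta$.
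\end{IEEEproof}

\subsection{Trade-off Between Accuracy and Privacy}
The $\ell_1$ norm in the adjacency relation adds positions, velocities and accelerations, so it presupposes a unit of time. The condition $T\ge1$ below refers to that unit. The proof uses Assouad's method of independent signs; see~\cite{duchi} for its use under local privacy.

\begin{theorem}\label{thm:lower2}
Suppose that $T\ge1$, and let a scheme be $(\epsilon,\delta)$-private with radius $\zeta$. For any initial states of the followers and any follower $i$, some head motion with $|a_0|\le\bar a$ has
\[
\mathcal J_i\ge C^{-1}\bar a^2(T+\ell_ih)^4 .
\]
\end{theorem}
\begin{IEEEproof}
Let $g(s)=s^3(1-s)^3$ on $[0,1]$ and $g=0$ elsewhere. This function is twice continuously differentiable, with $|g|,|g'|,|g''|\le1$. It is at least $c_0=(3/16)^3$ on $[1/4,3/4]$. For a multiple $\Theta$ of $h$ and signs $\omega_0,\omega_1,\dots$, add to a fixed cruising position the term
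\[
\bar a\Theta^2\sum_{j\ge0}\omega_j\,g(t/\Theta-j).
\]
All these motions are admissible. Consider two sign sequences that differ only at $j$, and a time $t$ in the middle half of $[j\Theta,(j+1)\Theta]$. For two choices of $\Theta$, we show that the two laws of $p_i(t)$ share mass at least $1/8$.

\textbf{Case 1}: $\Theta=\ell_ih$. The first message that can depend on $\omega_j$ is sent at time $j\Theta+h$. It cannot influence vehicle $i$ before time $(j+1)\Theta$. The two laws are therefore equal.

\textbf{Case 2}: $n\ge2400$ and $\Theta=\lfloor n/1200\rfloor h$. The two head histories agree up to time $j\Theta$. Afterwards their $\ell_1$ distance is at most $2\bar a(\Theta^2+\Theta+1)\le6\bar aT^2$, because $T\ge\max\{1,\Theta\}$. Convex combinations join them in $q=\lceil6n^2/\alpha\rceil$ adjacent steps. Iterating~\eqref{eq:dp}, the conditional laws of each release are $(\epsilon',\delta')$-indistinguishable, with $\epsilon'=q\epsilon$ and $\delta'=qe^{q\epsilon}\delta$.

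The integer $n$ is at most twice each of the four terms in~\eqref{eq:n}. Since $q\le1+6n^2/\alpha$, we obtain
\[
nq^2\epsilon^2\le2n\epsilon^2+72n^5\epsilon^2/\alpha^2\le2308,\qquad
nq\delta\le n\delta+6n^3\delta/\alpha\le50 .
\]
In particular, $\epsilon'\le1$ and $\delta'\le50e/n$. Apply Lemma~\ref{lem:overlap} to the two conditional laws, with equal weights. Their affinity $\int\sqrt{\pi\pi'}$ is at least
\[
2\rho_*(\epsilon',\delta')-1\ge1-2\delta'-\epsilon'^2/8\ge1-600/n .
\]
At most $n/1200$ releases up to time $t$ have different conditional laws. The joint laws of the releases thus have affinity at least $1/2$. By Cauchy--Schwarz, $(\int\sqrt{\pi\pi'})^2\le2\int\min\{\pi,\pi'\}$, so they share mass at least $1/8$. The same holds for $p_i(t)$, which is a function of the releases.

Take the larger available value of $\Theta$. Then $\Theta\ge\max\{\ell_ih,T/2400\}\ge T_i/2401$. At time $t$ the two head positions differ by at least $2c_0\bar a\Theta^2$. Let $P_\omega(t)$ be the probability that the position error of follower $i$ has magnitude at least $c_0\bar a\Theta^2$. For independent uniform signs, the mean of $P_\omega(t)$ is at least $1/16$ on the middle half of every block. Since $P_\omega\le1$, the reverse Fatou lemma gives a sequence $\omega$ with
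\[
\limsup_{t\to\infty}\frac1t\int_0^tP_\omega(s)\,ds\ge\frac1{32}.
\]
For this motion, $\mathcal J_i\ge c_0^2\bar a^2\Theta^4/32$.
\end{IEEEproof}

\begin{remark}
Fix $\bar a$, $\zeta$, $h$ and the topology. For $\epsilon=0$ and $\delta\to0$, Theorems~\ref{thm:man}--\ref{thm:lower2} show that the optimal worst-case $\mathcal J_i$ has order $\bar a^{2/3}(\zeta h/\delta)^{4/3}$. This grows more slowly than the bound of order $\zeta^2/\delta^2$ in~\cite{zhang}, although that bound assumes a cruising head. For $\delta=0$ and $\epsilon\to0$, the order is $\bar a^{2/5}(\zeta^2h/\epsilon^2)^{4/5}$.
\end{remark}

\section{Numerical Examples}\label{sec:num}
The following values are evaluations of the formulas and are not simulation results. Let $h=0.1$\,s. The table lists $\rho_*$ and the time $h\ln10/\ln(1/\rho_*)$ in which $\rho_*^{t/h}$ falls by a factor of ten.
\begin{center}
\begin{tabular}{c|cccc}
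$(\epsilon,\delta)$&$(0,0.1)$&$(0,0.01)$&$(1,0)$&$(0.5,0)$\\\hline
$\rho_*$&$0.900$&$0.990$&$0.940$&$0.985$\\
time (s)&$2.2$&$22.9$&$3.7$&$14.8$
\end{tabular}
\end{center}
For a maneuvering head, take $\bar a=1$\,m/s$^2$, $\zeta=0.1$ and $\epsilon=0$. Then $T=1$\,s for $\delta=10^{-2}$, and $T=10$\,s for $\delta=10^{-5}$. Between these two privacy levels, $\bar a^2T^4$ grows by a factor $10^4$ and $\zeta^2/\delta^2$ by a factor $10^6$.

\section{Conclusion}\label{sec:conc}
Under per-release differential privacy, a platoon can track a cruising head vehicle exactly. Privacy limits the decay factor, whose infimum is $(1-\delta)/\cosh^2(\epsilon/4)$ for $\epsilon\le4$. For a head with bounded acceleration and $T\ge1$, the optimal worst-case time-averaged squared position error has order $\bar a^2(T+\ell_ih)^4$. We have not determined the optimal factor for $\epsilon>4$ or the optimal error for $T<1$. Our constants are large, as is the alphabet that our construction needs to approach $\rho_*$. Input constraints and collision avoidance during transients are not addressed.

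\end{document}
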